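# Randomized Distributed Convex Optimization with Local Constraints: Near-Optimal Time and Work, and an Optimal Number of Feasibility Tests

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We consider $N$ agents in a strongly connected network of diameter $m$ that minimize the average of their convex objectives, each subject to a private convex constraint. All functions are $c$-Lipschitz, a solution lies within distance $R$ of the initial point, the tolerance on the objective and on every constraint is $\varepsilon$, and $K=cR/\varepsilon$. Given routing trees, a randomized protocol solves the problem with probability at least $2/3$ in $\tilde O(mK+K^2)$ steps, with $\tilde O(NK^{2/3}+K^2)$ expected function and subgradient evaluations in the whole network. In high dimension both bounds are optimal up to logarithms, so time and work need not be traded against each other. No Slater condition is needed. We also give a sequential feasibility protocol that sees only whether a constraint holds and, if not, a separating direction. If the constraint sets share a ball of radius $r$ centered within $R$ of the initial point, it finds a point within $5r$ of every set with $O(N(R/r)^{2/3}+(R/r)^2)$ expected tests. This is optimal up to a constant factor in high dimension. It also determines, up to a constant factor, the high-dimensional randomized complexity of minimizing the maximum of $N$ Lipschitz convex functions.**

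## I. INTRODUCTION

When the subsystems of a large network have private constraints, none of them can tell whether a proposed decision is acceptable to all. Finding out costs one test at each of the $N$ agents and a wait proportional to the diameter $m$. Following work on constrained multi-agent optimization such as [2], [3], Masubuchi et al. [1] showed that a switching subgradient method can run on such delayed information. In their protocols every agent tests its constraint at every step, and the objective approaches the optimal value along a subsequence. This leaves open how much feasibility information is needed, and how long one must wait for it.

Let $K$ be the inverse of the relative accuracy. Polyak's switching method [4] takes $O(K^2)$ iterations, hence $O(NK^2)$ evaluations, and $O(mK^2)$ steps if it waits for each verdict. See [5] for a recent variant with compressed messages. Two lines of work reduce one of these costs each.

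The first line reduces the waiting. For sums of objectives, $O(K)$ network-wide exchanges suffice, with $O(K^2)$ subgradients at every agent [6], [7]. Lan and Zhang [8] obtain $O(K)$ exchanges for a maximum of functions on a star network, with a proximal computation by every agent in every exchange. See also [9] for decentralized minimization of a maximum.

The second line reduces the evaluations. For the maximum of $N$ functions, Carmon et al. [10] proved the lower bound $\Omega(NK^{2/3}+K^2)$, and Asi et al. [11] matched it up to logarithms. These methods need the values of the functions. They also take at least of order $K^2$ successive steps at random agents, so their direct implementation in a network takes time of order $mK^2$.

In this paper, we show that both savings can be had at once. One protocol takes $\tilde O(mK+K^2)$ steps and $\tilde O(NK^{2/3}+K^2)$ expected evaluations for the problem of [1], with tolerance in the constraints (Theorem 2). For the feasibility problem we show further that, as in [1], constraint values are unnecessary. Verdicts and separating directions give $O(NK^{2/3}+K^2)$ expected tests, with no logarithm (Theorem 1). This also closes the gap between [10] and [11] (Corollary 1). To our knowledge, these three upper bounds are new.

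Several ingredients are borrowed. The feasibility protocol combines Haugazeau's projection step [12], reweighting of constraints as in [13], [14], and the width reduction idea of [15]. The optimization protocol uses smoothing with acceleration [16], sampling from outdated exponential weights [10], and multilevel estimates of Moreau envelope gradients [11]. Its midpoint step resembles the momentum damping of [17]. The lower bounds adapt constructions from [7], [10], [19]–[21].

Section II states the problem. Section III treats feasibility from verdicts, and Section IV gives the protocol for time and work. Section V presents worst-case examples, and Section VI concludes.

### *Notation*

We use the Euclidean norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$ on $\mathbf R^n$. The closed ball with center $x$ and radius $r$ is $\mathcal B(x,r)$, the projection onto $\mathcal B(0,1)$ is $\Pi$, and $a^+=\max\{a,0\}$. The symbols $O$ and $\Omega$ hide absolute constants, and $\tilde O$ also hides powers of $\log(NK)$.

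## II. PROBLEM FORMULATION

Agent $i\in\{1,\dots,N\}$, $N\ge2$, has access to $f^i,g^i:\mathbf R^n\to\mathbf R$. The problem is

$$\text{PA:}\quad \min_x\ f(x):=\frac1N\sum_{i=1}^Nf^i(x)\quad\text{subject to}\quad g^i(x)\le0,\quad i=1,\dots,N.$$

*Assumption 1:* All $f^i$ and $g^i$ are convex and $c$-Lipschitz.

*Assumption 2:* PA has an optimal solution $x_*\in\mathcal B(x_0,R)$.

Write $f_*=f(x_*)$, fix $\varepsilon\in(0,cR]$, and set $K=cR/\varepsilon$. An *$\varepsilon$-solution* is a point $x$ with $f(x)\le f_*+\varepsilon$ and $g^i(x)\le\varepsilon$ for every $i$. All agents must output the same point.

A *call* returns the value and a subgradient of one $f^i$ or $g^i$ at one point. The answer is a fixed function of the point. In one *step*, each agent may make one call and then send a message on each outgoing link, which is usable from the next step. Arithmetic is exact and is not counted. Our protocols send $O(n)$ numbers per message, while the lower bounds allow arbitrary messages.

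*Assumption 3:* The directed communication graph is strongly connected with diameter $m$. The agents know $N,m,c,R,x_0,\varepsilon$ and their neighbors in two shortest-path trees, one directed from agent 1 and one toward it.

Thus agent 1 can broadcast a vector in $m$ steps. In another $m$ steps it can collect a sum of vectors, or a maximum together with a vector attached to it.

## III. A PROTOCOL THAT USES ONLY VERDICTS AND DIRECTIONS

Let agent $i$ hold a closed convex set $C^i$. A *test* at $u$ either reports $u\in C^i$ or, if $u\notin C^i$, returns a unit vector $a$ with $\langle a,y-u\rangle\le0$ for all $y\in C^i$. Again the answer is a fixed function of $u$. In place of Assumptions 1 and 2 we use the following.

*Assumption 4:* For a known $r\in(0,R]$, some $\tilde x\in\mathcal B(x_0,R)$ satisfies $\mathcal B(\tilde x,r)\subset C^i$ for all $i$.

For example, under Assumptions 1 and 2 we may take

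$$C^i=\{x:g^i(x)\le\varepsilon/6\},\qquad r=\varepsilon/(6c),\qquad \tilde x=x_*. \tag{1}$$

A test then uses one comparison and a normalized subgradient. Any point within $5r$ of $C^i$ has $g^i\le\varepsilon$.

We scale lengths so that $r=1$.

### *A. Local correction*

Given $z$, agent $i$ sets $u=z$. As long as the test at $u$ returns a vector $a$, it replaces $u$ by the projection $u'$ of $z$ onto

$$\{y:\ \langle z-u,y-u\rangle\le0,\ \ \langle a,y-u\rangle\le-1\}.$$

The point $\tilde x$ satisfies the second inequality because $\tilde x+a\in C^i$. It satisfies the first by induction, since $u$ is either $z$ or the projection of $z$ onto a convex set containing $\tilde x$. The two inequalities give

$$\|z-u'\|^2\ge\|z-u\|^2+\|u-u'\|^2\ge\|z-u\|^2+1,$$

while $\|z-u'\|\le\|z-\tilde x\|$. So the procedure stops at a point $Q^i(z)\in C^i$. With $d^i(z)=\|z-Q^i(z)\|$, it uses at most $1+d^i(z)^2$ tests, and

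$$d^i(z)\in\{0\}\cup[1,\infty),\qquad \|Q^i(z)-\tilde x\|^2\le\|z-\tilde x\|^2-d^i(z)^2. \tag{2}$$

### *B. The protocol*

Set

$$S=\lceil (R/r)^{2/3}\rceil,\qquad M=N+S^2,\qquad \eta=\frac{\ln N}{2S}.$$

A run starts with $z=x_0$ and $D^1=\dots=D^N=0$. Write $W=\sum_ie^{\eta D^i}$ and $p^i=e^{\eta D^i}/W$. Each iteration takes one of three actions, with probabilities in the ratio $M:M:1$.

1) Draw $i$ uniformly and set $z\leftarrow Q^i(z)$.
2) Draw $i$ with probability $p^i$ and set $z\leftarrow Q^i(z)$.
3) *Sweep.* Every agent computes $d^i(z)$. If $d^i(z)>S$ for some $i$, set $z\leftarrow Q^i(z)$ for one such $i$. Otherwise *record* $z$ and set $D^i\leftarrow D^i+d^i(z)$ for all $i$.

The run ends at the $S$-th record. If $\max_iD^i\le5S$, the protocol outputs the mean $\bar x$ of the recorded points. Otherwise it starts a new, independent run.

By convexity,

$$\operatorname{dist}(\bar x,C^i)\le D^i/S\le5. \tag{3}$$

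This guarantee on an output holds even if Assumption 4 fails.

An iteration needs $O(m)$ steps of communication. For action 2, each agent draws an exponential variable with rate $e^{\eta D^i}$, and the smallest wins. In this section we count only tests.

### *C. Analysis*

By (2), the squared lengths of all moves of $z$ in a run sum to at most $S^3$. A sweep that moves $z$ uses more than $S^2$ of this amount. Hence a run has at most $2S$ sweeps.

Conditionally on the past, each of actions 1 and 2 is $M$ times as likely as a sweep. So the expected number of these two actions is at most $4MS$.

The same comparison controls what the sweeps see. Let $X=\sum_ip^id^i(z)^2$ at the start of an iteration. The conditional expectation of $X\mathbf 1_{\text{sweep}}$ is $X/(2M+1)$. That of the squared move due to action 2 is $MX/(2M+1)$. Summing over iterations, and treating action 1 likewise, gives

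$$\mathbf E\sum_{\text{sweeps}}\sum_ip^id^i(z)^2\le\frac{S^3}{M},\qquad \mathbf E\sum_{\text{sweeps}}\frac1N\sum_id^i(z)^2\le\frac{S^3}{M}. \tag{4}$$

Since $M\ge S^2$, the expected number of tests in a run is at most

$$(4MS+S^3)+(2NS+NS^3/M)\le7NS+5S^3. \tag{5}$$

Next we bound the $D^i$. The function $e^{\eta d}/d$ is convex for $d>0$. Also $e^{\eta S}=\sqrt N$, and $e^\eta\le1+\sqrt N/S$ by Bernoulli's inequality. For $1\le d\le S$ we therefore have

$$\frac{e^{\eta d}-1}{d^2}\le\eta\,\frac{e^{\eta d}}{d}\le\eta\Big(1+\frac{\sqrt N}{S}\Big)=:\kappa .$$

At a record, every $d^i(z)$ lies in $\{0\}\cup[1,S]$. So $\ln W$ increases by at most $\kappa\sum_ip^id^i(z)^2$. By (4), the expected total increase is at most

$$\frac{\kappa S^3}{M}=\frac{\ln N}{2}\cdot\frac{S^2+S\sqrt N}{N+S^2}\le\frac34\ln N .$$

Initially $\ln W=\ln N$. By Markov's inequality, with probability at least $1/2$ the run ends with $\ln W\le\frac52\ln N$. In that case $\eta D^i\le\ln W$ gives $D^i\le5S$ for all $i$. The expected number of runs is thus at most two. Combining (3), (5) and Wald's identity, we obtain the following.

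*Theorem 1:* Suppose that Assumptions 3 and 4 hold, and let $S=\lceil(R/r)^{2/3}\rceil$. The protocol stops almost surely, and its output satisfies $\operatorname{dist}(\bar x,C^i)\le5r$ for every $i$. The expected total number of tests is at most

$$14NS+10S^3 .$$

### *D. Minimizing a maximum*

Let $g=\max_ig^i$ attain its minimum $g_*$ in $\mathcal B(x_0,R)$. We maintain a point $x$ and numbers $U,\Delta$ with

$$g(x)\le U\le g_*+\Delta, \tag{6}$$

starting from $x_0$, $g(x_0)$ and $cR$.

In one stage, set $C^i=\{g^i\le U-\Delta/2\}$ and $r=\Delta/(12c)$. An *attempt* runs the protocol above. It is abandoned if a step is undefined or if the number of tests would exceed twice the bound of Theorem 1.

By (3), any output has $g\le U-\Delta/12$. If an attempt gives an output, we take it as $x$, lower $U$ by $\Delta/12$, and end the stage. Then (6) holds with $11\Delta/12$ in place of $\Delta$. This also holds without an output, unless $U>g_*+11\Delta/12$. In that remaining case Assumption 4 holds at a minimizer of $g$, so each attempt gives an output with probability at least $1/2$.

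We replace $\Delta$ by $11\Delta/12$ after each stage and stop when $\Delta\le\varepsilon$. A stage followed by $k$ further stages is allowed $k+3$ attempts. The failure probability is at most $\sum_{k\ge0}2^{-k-3}=1/4$. Such a stage has $12\le R/r\le12K(11/12)^k$, so the total cost is within a constant factor of the bound for the last stage.

*Corollary 1:* Let $g^1,\dots,g^N$ be convex and $c$-Lipschitz, and let $\max_ig^i$ have a minimizer in $\mathcal B(x_0,R)$. An $\varepsilon$-minimizer can be found with probability at least $3/4$ using $O(NK^{2/3}+K^2)$ calls.

## IV. A PROTOCOL THAT IS NEAR-OPTIMAL IN TIME AND WORK

We return to PA under Assumptions 1–3, and now let each agent use the values of its own functions. We normalize to $c=R=1$ and $x_0=0$. The parameters are

$$\beta=\tfrac1{100},\qquad \Gamma=100\ln(7N)+4,\qquad T=\text{the least power of two}\ \ge2\Gamma K,$$

$$\tau=\lceil T^{1/3}\rceil,\qquad J=16T,\qquad L=1+\log_2J,\qquad B=2^{14}TL^2 .$$

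The protocol is an accelerated method in which one test of all constraints is used for up to $\tau$ exchanges. If this information expires early, we extract a decrease of order $\tau^{-2}$ in an energy. So about $T/\tau+\tau^2$ tests of all constraints will suffice.

### *A. Local models*

For a convex 1-Lipschitz function $h$ and $t>0$, define

$$h_t(s)=t\,h(s/t),\qquad \hat h_t(s)=\min_u\Big\{h_t(u)+\tfrac12\|s-u\|^2\Big\}.$$

We use standard properties of perspectives and Moreau envelopes. Both functions are jointly convex in $(t,s)$ and 1-Lipschitz in $s$. The gradient of $\hat h_t$ is 1-Lipschitz, and $h_t-\frac12\le\hat h_t\le h_t$. Moreover,

$$h_{t+t'}(s+s')\le h_t(s)+h_{t'}(s'),\qquad \hat h_{t+1}(s+z)\le\hat h_t(s)+h(z). \tag{7}$$

The first inequality is convexity of $h$. The second follows from it by shifting the minimizer $u$ by $z$.

An agent approximates $\hat h_t$ near a point $y$ by the dual conditional gradient method; see [18]. Let $\ell_1$ be the linearization of $h_t$ at $y$. Given $\ell_j$ with slope $p_j$, let $\ell^{\rm new}$ be the linearization of $h_t$ at $u_j=y-p_j$, and set

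$$\ell_{j+1}=(1-\theta_j)\ell_j+\theta_j\ell^{\rm new},\qquad\theta_j=2/(j+2).$$

Computing $\ell_j$ takes $j$ calls. We have $\|p_j\|\le1$ and $\ell_j\le h_t$. Therefore $\lambda_j:=\ell_j-\frac12\|p_j\|^2$, the Moreau envelope of $\ell_j$, is an affine minorant of $\hat h_t$.

Put $e_j=\hat h_t(y)-\lambda_j(y)$. Expanding the square gives

$$\lambda_{j+1}(y)\ge\lambda_j(y)+\theta_j\big(h_t(u_j)-\ell_j(u_j)\big)-2\theta_j^2,$$

and $h_t(u_j)-\ell_j(u_j)=h_t(u_j)+\frac12\|p_j\|^2-\lambda_j(y)\ge e_j$. Thus $e_{j+1}\le(1-\theta_j)e_j+2\theta_j^2$. Since $e_1\le1/2$, induction gives $e_j\le8/(j+2)$.

Comparing $\lambda_j$ with the quadratic upper bound of $\hat h_t$ at the point $y+p_j-\nabla\hat h_t(y)$ gives $\|p_j-\nabla\hat h_t(y)\|^2\le2e_j$. In summary,

$$0\le\hat h_t(y)-\lambda_j(y)\le8/j,\qquad\|p_j-\nabla\hat h_t(y)\|\le4/\sqrt j . \tag{8}$$

### *B. The protocol*

A *run* has an objective weight $w\in(0,1]$. Agent 1 keeps a state $(t,s,z)$, initially $(1,0,0)$, and a counter $\nu$, initially $0$. It repeats the following *epoch*.

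1) *Sweep.* Each agent evaluates $g^i(z)$ and $a^i=\exp(\beta g^i_t(s))$, and stores $\omega^i=(1+a^i)/N$. Agent 1 collects $A=\frac1N\sum_ia^i$ and the largest $g^i(z)$, with its subgradient.
2) *Stopping.* If $t\ge T$, the run ends and is called *long*. Otherwise, if $A>7$ or $\nu\ge48\tau^2$, it ends and is called *short*.
3) *Correction.* If the largest $g^i(z)$ exceeds $1/\tau$, let $h$ be its subgradient. Set $z\leftarrow\Pi(z-h/\tau)$, increase $\nu$ by one, and end the epoch.
4) *Exchanges.* Otherwise save the state as $(t^\circ,s^\circ,z^\circ)$. Perform exchanges, described below, until $\tau$ of them are done or $\|z-z^\circ\|>1/\tau$. If the latter holds, increase $\nu$ by one. In either case, replace the state by its midpoint with $(t^\circ,s^\circ,z^\circ)$.

In an *exchange*, agent 1 broadcasts $t+1$ and $y=s+z$. Let $(\lambda_j,p_j)$ and $(\lambda'_j,p'_j)$ be the local models at $y$ for $g^i_{t+1}$ and $f^i_{t+1}$, respectively. Define

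$$v^i_j=\frac\beta N\Big(e^{\beta\lambda_j(y)}p_j+w\,p'_j\Big),\qquad \Delta^i_0=v^i_1,\qquad\Delta^i_l=v^i_{2^l}-v^i_{2^{l-1}}\quad(1\le l<L).$$

Agent $i$ first draws independent bits $\chi^i_l$ with means $\pi^i_l=\min\{1,B\omega^i2^{-l}\}$. It computes its models only up to $j=2^l$ for the largest $l$ with $\chi^i_l=1$, and makes no call if all its bits are zero. Agent 1 collects

$$G=\sum_{i,l}\chi^i_l\Delta^i_l/\pi^i_l$$

and moves to the state $(t+1,\ s+z',\ z')$, where $z'=\Pi(z-G)$.

The protocol performs runs with $w=1,\frac12,\frac14,\dots,\frac1T$ until one is long. Let $(t,s)$ be the final pair of that run. If $w=1$, the output is $s/t$. Otherwise the output is

$$\frac{s+s'}{t+t'}, \tag{9}$$

where $(t',s')$ is the final pair of the preceding short run. If no run is long, the protocol reports failure.

### *C. Validity of the outdated information*

Throughout a run, $\|z\|\le1$ and $\|s/t\|\le1$. Each exchange adds $1/2$ to $t$ once the midpoint is taken, so a run has at most $2T+\tau\le3T$ exchanges.

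At the start of an exchange, every value taken by $z$ in the current epoch is within $1/\tau$ of $z^\circ$. Each such value satisfies $g^i(z)\le2/\tau$ for all $i$. The pair $(t+1,y)$ is $(t^\circ,s^\circ)$ plus at most $\tau$ pairs $(1,z)$ of this kind. Hence (7) gives, for every agent,

$$g^i_{t+1}(x)\le g^i_{t^\circ}(s^\circ)+2+\|x-y\|\qquad(x\in\mathbf R^n). \tag{10}$$

An epoch passes the stopping test only if $A\le7$, and then $g^i_t(s)\le100\ln(7N)$ for all $i$. The point $s+z'$ lies within distance 2 of $y$. By (10), convexity, and $g^i(0)\le1$, every sweep therefore finds

$$g^i_t(s)\le\Gamma,\qquad i=1,\dots,N. \tag{11}$$

### *D. One exchange*

For the analysis, define

$$\Psi_t(s)=\frac1N\sum_ie^{\beta\hat g^i_t(s)},\qquad F_t(s)=\frac1N\sum_i\hat f^i_t(s)-tf_*,$$

$$P_t=\Psi_t+w\beta F_t,\qquad V(t,s,z)=P_t(s)+\tfrac12\|z-x_*\|^2 .$$

The function $P_t(s)$ is jointly convex in $(t,s)$. By (7) and the feasibility of $x_*$,

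$$P_{t+1}(s+x_*)\le P_t(s). \tag{12}$$

Fix an exchange, and note that $\sum_i\omega^i=1+A\le8$. Let $b^i=\exp(\beta\hat g^i_{t+1}(y))$. By (10) and (8),

$$b^i\le e^{2\beta}a^i,\qquad 0\le b^i-e^{\beta\lambda_j(y)}\le8\beta b^i/j .$$

Let $v^i$ be the contribution of agent $i$ to $\nabla P_{t+1}(y)$. Then

$$\|v^i_j-v^i\|\le\frac{\beta}{N}\cdot\frac{(4+8\beta)b^i+4}{\sqrt j}\le\frac{\omega^i}{20\sqrt j}. \tag{13}$$

Together with $\|v^i_1\|\le\omega^i$, this gives $\|\Delta^i_l\|\le\omega^i2^{-l/2}$.

Conditionally on the past, $G$ has mean $\bar G=\sum_iv^i_J$. The error $\xi=G-\bar G$ satisfies

$$\mathbf E\|\xi\|^2\le\sum_{\pi^i_l<1}\frac{\|\Delta^i_l\|^2}{\pi^i_l}\le\frac{8L}{B}. \tag{14}$$

The expected number of calls in the exchange is at most

$$\sum_{i,l}2^{l+1}\pi^i_l\le16BL. \tag{15}$$

Now form an affine minorant $\ell$ of $P_{t+1}$. Replace each $\hat f^i_{t+1}$ by its model $\lambda'_J$, and each $\exp(\beta\hat g^i_{t+1})$ by the tangent of $\exp(\beta\lambda_J)$ at $y$. The slope of $\ell$ is $\bar G$, and the estimates above give

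$$P_{t+1}(y)-\ell(y)\le\frac{64\beta e^{2\beta}}{J}\le\frac1J,\qquad\|\bar G-\nabla P_{t+1}(y)\|\le\frac{2}{5\sqrt J}.$$

By (10), the gradient of $P_{t+1}$ on $\mathcal B(y,2)$ has Lipschitz constant at most $8(\beta+\beta^2)e^{4\beta}\le1/10$. Using $2d/(5\sqrt J)\le d^2/5+1/(5J)$ with $d=\|x-y\|$, we get

$$P_{t+1}(x)\le\ell(x)+\frac2J+\frac14\|x-y\|^2\qquad(x\in\mathcal B(y,2)).$$

Take $x=s+z'$. Since $\ell(s+x_*)\le P_t(s)$ by (12),

$$P_{t+1}(s+z')\le P_t(s)+\langle\bar G,z'-x_*\rangle+\frac2J+\frac14\|z'-z\|^2 .$$

The projection defining $z'$ satisfies

$$\tfrac12\|z'-x_*\|^2\le\tfrac12\|z-x_*\|^2-\langle G,z'-x_*\rangle-\tfrac12\|z'-z\|^2 .$$

Add these two inequalities and use $\langle\xi,z-z'\rangle\le\|\xi\|^2+\frac14\|z'-z\|^2$. It follows that the exchange increases $V$ by at most

$$\zeta:=\langle\xi,x_*-z\rangle+\|\xi\|^2+2/J. \tag{16}$$

### *E. One run*

Call a run *regular* if every partial sum of its terms $\zeta$ is at most $3/4$.

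The terms $2/J$ sum to at most $3/8$. By (14), $\mathbf E\sum\|\xi\|^2\le\rho:=24TL/B$, so $\sum\|\xi\|^2$ exceeds $1/8$ with probability at most $8\rho$. The partial sums of $\langle\xi,x_*-z\rangle$ form a martingale with variance at most $4\rho$. By Kolmogorov's inequality, their maximum exceeds $1/4$ with probability at most $64\rho$. So a run is irregular with probability at most $72\rho\le1/(9L)$. There are at most $L$ runs, and all are regular with probability at least $8/9$.

In a correction, $\langle h,z-x_*\rangle\ge g^i(z)>1/\tau$, so $V$ decreases by at least $1/(2\tau^2)$. At a midpoint step, convexity of $P$ and the parallelogram identity give

$$V(\text{midpoint})\le\tfrac12V(t^\circ,s^\circ,z^\circ)+\tfrac12V(t,s,z)-\tfrac18\|z-z^\circ\|^2 .$$

Thus an epoch raises $V$ by at most half the sum of its terms $\zeta$, less $1/(8\tau^2)$ if it increases $\nu$. Initially $V\le e^\beta+\beta+\frac12<\frac{13}{8}$. At every sweep of a regular run we therefore have

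$$\Psi_t(s)+w\beta F_t(s)+\frac{\nu}{8\tau^2}\le2. \tag{17}$$

At the end of a short run, either $\Psi_t(s)\ge e^{-\beta/2}A\ge6$ or $\nu/(8\tau^2)\ge6$. So a regular run ends with

$$w\beta F_t(s)\le\begin{cases}2&\text{if it is long,}\\-4&\text{if it is short.}\end{cases} \tag{18}$$

### *F. The output and its cost*

Suppose all runs are regular. A short run has $t<T$, so $F_t(s)\ge-2t-\frac12\ge-3T$. By (18), the run with $w=1/T$ cannot be short. Hence there is an output $x$.

If the first run is long, then $t\,(f(x)-f_*)\le2/\beta+\frac12\le2\Gamma$. Otherwise, apply (18) to the long run with weight $w$ and to the short run with weight $2w$. By (7), the point (9) satisfies

$$(t+t')(f(x)-f_*)\le F_t(s)+F_{t'}(s')+1\le\frac{2}{w\beta}-\frac{4}{2w\beta}+1=1 .$$

In both cases $f(x)-f_*\le2\Gamma/T\le\varepsilon$. Likewise, (7) and (11) give $g^i(x)\le2\Gamma/T\le\varepsilon$ for all $i$.

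A completed epoch either increases $\nu$ or contains $\tau$ exchanges. A run therefore has at most $48\tau^2+3T/\tau+1=O(T^{2/3})$ sweeps. A sweep costs $2N$ calls and $O(m)$ steps. An exchange costs $O(m+J)$ steps, and its expected number of calls is bounded in (15). Summing over at most $L$ runs proves our main result.

*Theorem 2:* Suppose that Assumptions 1–3 hold. With probability at least $8/9$, the protocol gives all agents the same $\varepsilon$-solution of PA. With $T=\Theta(K\log N)$ as above, it always ends within

$$O\big((mT+T^2)\log T\big)=\tilde O(mK+K^2)$$

steps. The expected number of calls by all agents together is

$$O\big(NT^{2/3}\log T+T^2\log^4T\big)=\tilde O(NK^{2/3}+K^2).$$

*Remark 1:* Strict feasibility, as assumed in [1], gives an exactly feasible output. Suppose $g^i(x_s)\le-\mu_s$ for all $i$, with $x_s\in\mathcal B(x_0,R)$ and $\varepsilon\le\mu_s$. The proof used only that $x_*$ is feasible, lies in this ball, and has value $f_*$. Apply it to the constraints $g^i+\varepsilon$, with $x_*+(\varepsilon/\mu_s)(x_s-x_*)$ in place of $x_*$. With probability at least $8/9$, the output satisfies $g^i(x)\le0$ for all $i$ and $f(x)\le f_*+\varepsilon(1+2cR/\mu_s)$.

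## V. WORST-CASE EXAMPLES

Three examples show that each term in the bounds is needed. The first follows [19], the second [10], and the third [7], [20], [21]. We give proofs for the present model.

Let $c=R=1$, $x_0=0$ and $f^i=0$. Draw a uniformly random orthonormal system $v_1,\dots,v_q$, and set

$$y_j=\langle v_j,x\rangle,\qquad b=q^{-1/2},\qquad\delta=\frac b{4q},\qquad x_*=b\sum_jv_j .$$

In each example,

$$g^i(x)=\max\{\phi^i(x),\ \|x\|-1\},$$

where $\phi^i\ge0$ is convex and $\frac12$-Lipschitz, with $\phi^i(x_*)=0$. For $\|x\|>3$ the second term is strictly larger, so such points reveal nothing and are not $\varepsilon$-solutions. Calls return the subgradient of least norm, so an answer depends only on the function near the queried point.

Fix a protocol with a given budget of calls or steps. We compare it with a *mock run*, in which some terms of the $\phi^i$ are omitted from the answers according to a schedule. Each queried point, and the output, is then determined by $v_1,\dots,v_j$ and by randomness independent of all the $v_l$. The index $j$ is given by the schedule.

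Conditionally on these data, each $v_l$ with $l>j$ is uniform on the unit sphere of a subspace of dimension at least $n-q$. For $\|x\|\le3$, Chebyshev's inequality bounds the probability of $|y_l|\ge\delta/2$ by $36/((n-q)\delta^2)$. If $n$ is large enough in terms of $N$, $q$ and the budget, then with probability at least $7/8$ all these points of norm at most 3 satisfy

$$|y_l|<\delta/2\qquad\text{for all }l>j. \tag{19}$$

In each example, (19) makes the omitted terms irrelevant near the queried point. By induction, the true and mock runs then coincide.

*Example 1:* Let $q=\lfloor K^2/16\rfloor$ and $\phi^i=\frac12\max_l(b-y_l-l\delta)^+$ for all $i$.

Answer the $k$-th call using only the terms $l\le k$. Its point satisfies (19) with $j=k-1$, so term $k$ dominates all later terms near that point. For a bound on time, answer all calls of step $k$ in the same way.

After fewer than $q$ calls, or fewer than $q$ steps, an output of norm at most 3 has $|y_q|<\delta/2$. Then $\phi^i>b/4\ge\varepsilon$.

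The other two examples use the *links* $\sigma_l=(y_{l-1}-y_l-\delta)^+$, $l=1,\dots,q$, with $y_0=b$. Under (19), the links $l\ge j+2$ vanish near the point. By telescoping,

$$|y_q|<\delta/2\quad\Longrightarrow\quad\sum_l\sigma_l>b/2. \tag{20}$$

*Example 2:* Let $q=\lfloor(K/6)^{2/3}\rfloor$. Draw agents $i_1,\dots,i_q$ independently and uniformly. Let $\phi^i=\frac13\max\{\sigma_l:i_l=i\}$, with the empty maximum equal to zero.

Keep a counter $j$, initially zero, and increase it whenever $g^{i_{j+1}}$ is called. Answer each call using the links up to the updated counter. If the counter was $j$ before a call, link $j+1$ is either included or held by another agent. So the answer is correct under (19).

When the counter reaches $j$, the agent $i_{j+1}$ is uniform and independent of the past. The next increase therefore takes more than $N/2$ calls with conditional probability at least $1/2$. Reaching $q$ within $Nq/8$ calls requires fewer than $q/4$ such waits. By comparison with a binomial variable and Hoeffding's inequality, this has probability at most $e^{-q/8}$, which is below $1/4$ for $q\ge12$.

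If the counter stays below $q$, then by (20) the output has $\phi^i>b/(6q)\ge\varepsilon$ for some $i$.

*Example 3:* Let $q=2\lfloor K/18\rfloor$, and choose agents $a,a'$ such that the distance from $a$ to $a'$ is $m$. Set

$$\phi^a=\frac13\Big(\sum_{l\text{ odd}}\sigma_l^2\Big)^{1/2},\qquad\phi^{a'}=\frac13\Big(\sum_{l\text{ even}}\sigma_l^2\Big)^{1/2},$$

and $\phi^i=0$ for the other agents.

During steps $(k-1)m+1,\dots,km$, answer $a$ using the links $l\le2k-1$, and answer $a'$ using the links $l\le2k-2$. The points of $a$ satisfy (19) with $j=2k-1$. Those of $a'$ satisfy it with $j=2k-2$, because no answer given to $a$ in this period can reach $a'$ within it. So the answers are correct.

For $mq/2$ steps, nothing depends on $v_q$. By (20) and the Cauchy–Schwarz inequality, the output has $\max\{\phi^a,\phi^{a'}\}>1/(6\sqrt2\,q)\ge\varepsilon$.

In all three examples, a protocol that keeps to the stated budget succeeds with probability at most $3/8$. On the other hand, a protocol with success probability $2/3$ still succeeds with probability $1/2$ when stopped at six times its worst-case expected cost. This gives the following.

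*Theorem 3:* Let $K$ exceed an absolute constant, let the graph satisfy Assumption 3, and let $n$ be sufficiently large in terms of $N$ and $K$. Consider any randomized protocol that finds an $\varepsilon$-solution with probability at least $2/3$ on every instance satisfying Assumptions 1 and 2 with $f^i=0$. In the worst case, it makes $\Omega(NK^{2/3}+K^2)$ calls in expectation. In the worst case, it also takes $\Omega(mK+K^2)$ steps in expectation.

Thus, in high dimension, Theorem 2 is optimal in both costs up to logarithms. By the reduction (1), Theorem 1 is optimal up to a constant. So is Corollary 1, since $\min_x\max_ig^i(x)=0$ in the examples.

## VI. CONCLUSION

For Lipschitz convex problems in high dimension, we determined the cost of feasibility information up to logarithms. Randomized protocols need of order $mK+K^2$ steps and $NK^{2/3}+K^2$ calls, and one protocol attains both. When $N\ge K^{4/3}$, an average agent evaluates its functions only $\tilde O(K^{2/3})$ times. For approximate feasibility with a margin, verdicts and separating directions attain the optimal number of tests up to a constant.

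The fast protocol uses constraint values, and the protocol without values is sequential. Whether verdicts and directions alone can attain both bounds at once remains open. We have also not treated networks that change in time.
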